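# Optimal Approximation Factors for the Uplift Curve and Its Area from Separate Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uplift model is usually judged by its *uplift curve*, the gain from treating each fraction of the population in the order that the model suggests. We study how well this curve can be optimized from *separately labeled samples*, where treatments and outcomes are recorded on different individuals under two policies. We assume bounded outcomes, a common feature distribution, and a policy difference that lies in $[W,1]$ for some $0<W<1$ but is otherwise arbitrary. A learner may output any randomized score, and its regret is compared with that of the best of finitely many candidates. We show that the optimal approximation factor is exactly $1/W^2$ at every point of the curve, but exactly $1/W$ for the area under it. Among all probability weightings of the curve, only the uniform one admits the factor $1/W$. A single method attains both optimal factors.

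## 1 Introduction

A marketer who can afford to contact only some customers needs to know whom to contact first. Uplift modeling answers this question by ranking individuals according to the estimated effect of the treatment. The ranking is then evaluated by its gain at a given budget, or by the average gain over all budgets, called the *area under the uplift curve* (AUUC).

Yamane et al. [1] showed that uplift can be learned even if no individual has both a treatment label and an outcome label, provided that data are collected under two different policies. Their Theorem 3 bounds the mean squared error of a min-max estimator by a sampling term plus $(2\varepsilon_G^F+\varepsilon_F)/W^2$. Here $W$ is the smallest gap between the policies, and $\varepsilon_F$ and $\varepsilon_G^F$ measure the misspecification of the uplift model and of an auxiliary critic.

Their experiments, however, report uplift curves and AUUCs. For these measures a squared error bound can be very loose, since a model may rank perfectly and still have a large squared error. It is natural to ask for a guarantee relative to the best available *ranking*, and to ask how far the multiplier $1/W^2$ can then be reduced.

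In this paper, we answer these questions when the sign of the policy difference is known and no model is assumed for its size. At any single budget, the optimal multiplier is $1/W^2$. For the AUUC it is $1/W$, although the AUUC is just an average over budgets. The critic error disappears in both cases. Every other way of averaging over budgets has a factor strictly above $1/W$, and merely truncating the area at a budget of 99% brings the factor back to $1/W^2$. The main ingredient is a sharp inequality for rankings under a bounded change of measure (Theorem 1).

## 2 Problem Setting

Let $x\sim p$ be the features, $t\in\{-1,1\}$ the treatment, and $y\in[-1,1]$ the outcome. Two populations $k=1,2$ share $p(x)$ and $p(y\mid x,t)$ but follow different unknown policies $p_k(t\mid x)$. Under unconfoundedness, the *individual uplift* is
$$u(x)=\mathbf E[y\mid x,t=1]-\mathbf E[y\mid x,t=-1]\in[-2,2].$$
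Each population supplies $n$ pairs $(x,y)$ and $n$ pairs $(x,t)$, all independent. We fix $W\in(0,1)$, write $\kappa:=1/W$, and assume that
$$\mu(x):=p_1(t=1\mid x)-p_2(t=1\mid x)\in[W,1].\tag{1}$$

A *score* $f$ is a real function of $x$ and, possibly, of a random seed drawn independently for each individual. For a budget $\beta\in(0,1)$, let $\pi_{f,\beta}$ be an individual's probability of being treated when we treat the fraction $\beta$ with the highest scores, breaking ties at random. The *uplift curve* is $U_f(\beta):=\mathbf E[u\,\pi_{f,\beta}]$, and $f=u$ maximizes it. For a probability measure $\lambda$ on $(0,1)$, define the regrets
$$R_\beta(f):=U_u(\beta)-U_f(\beta),\qquad R_\lambda(f):=\int R_\beta(f)\,\mathrm d\lambda(\beta).$$
For uniform $\lambda$, this is the AUUC regret, which we denote by $R(f)$.

A learner receives the samples and a list $F$ of at most $M$ deterministic candidate scores, where $M\ge2$. It returns a score $\hat f$, which need not belong to $F$. The *optimal approximation factor* $C_\lambda$ is the infimum of all $C\geq 0$ for which some sequence of learners satisfies
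$$\limsup_{n\to\infty}\ \sup\Big\{\mathbf E[R_\lambda(\hat f)]-C\min_{f\in F}R_\lambda(f)\Big\}\le0.$$
The supremum is over all lists and all distributions described above. Our statements about $C_\lambda$ hold for every fixed $M\geq2$.

**Remark on the problem setting:** Yamane et al. [1] assume only $|\mu|\ge W$ and rely on their critic for the rest. If the sign of $\mu(x)$ is known, exchanging the populations where it is negative gives (1). If neither the sign nor a model is available, no finite factor is attainable (Appendix F).

**Remark on related work:** For separate labels, Shinoda and Hoshino weight the squared loss by an estimate of $\mu$ [2]. They also give a validation criterion that needs no such estimate when $\mu>0$ [3, Remark 2.3]. Both concern squared error. Work on policy learning [4], model selection [5] and ranking [6] relies on accurate nuisance estimates, which (1) does not provide. Kallus [7] exploits the fact that reweighting a population preserves the optimal unconstrained policy, an invariance that fails under a budget. Weighted areas are studied as evaluation metrics in [8].

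Optimal factors greater than one are known for density estimation [9] and projected fixed-point equations [10]. Our lower bound borrows their birthday argument, and the idea of hiding a nuisance function in many small cells goes back at least to [11]. We are not aware of earlier results on $C_\lambda$.

## 3 Naive Bounds

We use the auxiliary labels of [1]. For each index $i$, choose a population $k$ by a fair coin, keep its $i$-th outcome record, and multiply the label by $(-1)^{k-1}$. Do the same, with new coins, for the treatment records. This gives independent i.i.d. samples $(x_i,z_i)_{i\le n}$ and $(\tilde x_i,w_i)_{i\le n}$ with
$$\mathbf E[2z\mid x]=\mu(x)u(x),\qquad \mathbf E[w\mid x]=\mu(x).\tag{2}$$
Sample averages therefore describe the population reweighted by $\mu$.

If primes denote an independent copy, then (Appendix A)
$$R(f)=\mathbf E\big[(u-u')_+\big(1[f<f']+\tfrac12 1[f=f']\big)\big].\tag{3}$$
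Reweighting multiplies each pair by $\mu\mu'\in[W^2,1]$. Hence the best candidate for the reweighted population has AUUC regret at most $\kappa^2\min_F R$.

A pair-by-pair argument cannot improve this. In the example of Section 5, reweighting reverses the order of two groups, and the loss on pairs across the groups grows by a factor close to $\kappa^2$. A better bound must charge this loss to other pairs.

## 4 Proposed Method

### 4.1 Ranking by a Calibrated Score

For finitely valued scores $v$ and $f$, define
$$\operatorname{cal}(v,f):=\mathbf E\,\big|\mathbf E[\mu(u-v)\mid v,f]\big|.$$
This vanishes when $v$ equals the $\mu$-weighted mean uplift on every joint level set of $v$ and $f$. The next two results hold for arbitrary random variables with $u$ bounded, $W\le\mu\le1$, and $v,f$ finitely valued.

**Lemma 1.** *If $\operatorname{cal}(v,f)=0$, then $R_\beta(v)\le\kappa^2R_\beta(f)$ for every $\beta$.*

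The proof is in Appendix B. After integration over $\beta$, one power of $\kappa$ can be removed.

**Theorem 1.** *If $\operatorname{cal}(v,f)=0$, then $R(v)\le\kappa R(f)$.*

The proof, in Appendix C, splits the population into two-point pieces and attaches a tent function to each. We add the pieces in increasing order of $v$ and show that $\kappa R(f)-R(v)$ always dominates a squared norm built from the slopes of the tents.

### 4.2 Calibration from Separate Labels

We now need one score that is nearly calibrated against every candidate. This is a weighted form of multicalibration [12], whose use for many objectives at once comes from [13]. We adapt the online procedure of [14].

Let $J=\lceil n^{1/4}\rceil$, and let $\mathcal V$ be the grid of $J+1$ equally spaced points from $-2$ to $2$. Append an independent uniform seed to every feature vector and use it to break the candidates' ties. Take $J-1$ feature vectors from the records discarded in Section 3. They have law $p$ and are independent of the kept records. They cut the ordering of each $f\in F$ into $J$ bins, and we let $\bar f$ be the bin index.

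Let $\mathcal G$ be the list of all functions $g(x,v)=e(\bar f(x),v)$ with $f\in F$ and $e:\{1,\dots,J\}\times\mathcal V\to\{-1,1\}$. Set $\eta=\sqrt{\log|\mathcal G|/(8n)}$. For $i=1,\dots,n$, perform the following steps.

1. Let $g_i$ be the average of $g\in\mathcal G$ with weights proportional to $\exp(\eta\sum_{j<i}r_j(g))$.
2. Define a distribution $q_i(\cdot\mid x)$ on $\mathcal V$. If $g_i(x,-2)\le0$, use the point $-2$. Otherwise, if $g_i(x,2)\ge0$, use the point $2$. Otherwise, take the first adjacent grid points at which $g_i(x,\cdot)$ passes from positive to nonpositive, and mix them so that $g_i(x,v)$ has mean zero.
3. For every $g$, record
$$r_i(g)=2z_i\sum_v q_i(v\mid x_i)\,g(x_i,v)-w_i\sum_v q_i(v\mid\tilde x_i)\,v\,g(\tilde x_i,v).$$

The output $\hat v$ scores an individual $x$ by drawing $i$ uniformly from $\{1,\dots,n\}$ and then drawing from $q_i(\cdot\mid x)$. The method does not use $W$, $\lambda$, or $p$.

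**Lemma 2.** *With the expectation taken over training,*
$$\mathbf E\max_{f\in F}\operatorname{cal}(\hat v,\bar f)\le\frac4J+12\sqrt{\frac{\log M+J(J+1)}{n}}.$$

See Appendix D for the proof.

## 5 Theoretical Analysis

Let $\varepsilon_n:=n^{-1/4}+\sqrt{(\log M)/n}$. The two theorems of this section are proved in Appendices E and F.

**Theorem 2.** *In the setting of Section 2, there is an absolute constant $c$ such that*
$$\mathbf E[R(\hat v)]\le\kappa\min_{f\in F}R(f)+c\kappa^2\varepsilon_n,$$
*and, for every $\lambda$,*
$$\mathbf E[R_\lambda(\hat v)]\le\kappa^2\min_{f\in F}R_\lambda(f)+c\kappa^3\varepsilon_n.$$

For the lower bound, consider two groups $A$ and $B$ in which responders are rare. Group $B$ has almost $\kappa^2$ times the response rate of $A$. The policy difference gives responders $\kappa$ times the weight of nonresponders in $A$, and $1/\kappa$ times that weight in $B$. Thus $A$ looks slightly better. The learner cannot discount this appearance, because the same data arise from homogeneous groups in which $A$ really is better and one candidate has zero regret.

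**Theorem 3.** *Let $\beta_0\ge0$ and $a,b>0$ satisfy $\beta_0+a+b\le1$, and put*
$$\Xi(r):=\int_{(\beta_0,\beta_0+r)}(\beta_0+r-\beta)\,\mathrm d\lambda(\beta).$$
*Suppose that $C\ge0$ satisfies*
$$C\,\big[\Xi(a+b)+(\kappa^2-1)\Xi(b)\big]<\kappa^2\,\Xi(a+b)-(\kappa^2-1)\Xi(a).\tag{4}$$
*Then there is $c_0>0$ with the following property. For every $n$ and every learner, some instance satisfying (1), with $p$ uniform on $[0,1]$ and two candidates, has*
$$\mathbf E[R_\lambda(\hat f)]\ge C\min_{f\in F}R_\lambda(f)+c_0.$$

For uniform $\lambda$, we have $\Xi(r)=r^2/2$, and the choice $a=\kappa b$ turns (4) into $C<\kappa$. For a point mass at $\beta$, take $a=b$ small and $\beta_0=\beta-b$. Then $\Xi(b)=0<\Xi(2b)$, and (4) becomes $C<\kappa^2$. Together with Theorem 2, this determines both factors.

**Corollary 1.** *In the setting of Section 2, the optimal approximation factor is $1/W$ for the AUUC and $1/W^2$ for each single budget $\beta\in(0,1)$.*

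## 6 More General Performance Measures

One may prefer to emphasize small budgets or to ignore unrealistic ones. Any such change increases the optimal factor.

**Theorem 4.** *In the setting of Section 2, let $\lambda$ be any probability measure on $(0,1)$.*

1. *We have $1/W\le C_\lambda\le1/W^2$, and $C_\lambda=1/W$ if and only if $\lambda$ is uniform.*
2. *If $\lambda$ has an atom, or gives zero mass to a nonempty open subinterval of $(0,1)$, then $C_\lambda=1/W^2$.*

The proof is in Appendix G.

## 7 Conclusion

We determined how much separate labels amplify the regret of the best candidate ranking when the policy difference is known only to lie in $[W,1]$. The factor is $1/W^2$ at every budget and $1/W$ for the full area, and no other weighting attains $1/W$. Three questions remain open: the exact factor for weightings not settled by Theorem 4, the optimal order of the remainder in Theorem 2, and the optimal factors for learners that must return one of the candidates.

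## Appendix

### A. Two Properties of the Regret

Let $\omega=1[f>f']+\frac12 1[f=f']$. Since $\int_0^1\pi_{f,\beta}\,\mathrm d\beta=\mathbf E[\omega\mid f]$, symmetry gives
$$\int_0^1U_f(\beta)\,\mathrm d\beta=\mathbf E[u\omega]=\tfrac12\mathbf E[u]+\tfrac12\mathbf E[(u-u')\omega].$$
Subtracting this from the same formula for $f=u$ gives
$$R(f)=\tfrac12\mathbf E[(u-u')_+(1-\omega)]+\tfrac12\mathbf E[(u'-u)_+\omega].$$
The two terms are equal by symmetry, which proves (3).

Next, $R_\beta(f)=\max_\pi\mathbf E[u(\pi-\pi_{f,\beta})]$, where $\pi$ ranges over $[0,1]$-valued random variables with mean $\beta$. This gives *stability*: replacing $u$ by $\tilde u$, with $f$ fixed, changes each $R_\lambda(f)$ by at most $\mathbf E|u-\tilde u|$.

### B. Proof of Lemma 1

Rescale $\mu$ so that $1\le\mu\le\kappa$. Choose $\tau$ with $\Pr[u>\tau]\le\beta\le\Pr[u\ge\tau]$, and put
$$e(s,\pi)=(s-\tau)_+-(s-\tau)\pi\ge0.$$
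Omitting the subscript $\beta$ from $\pi$, we have $R_\beta(f)=\mathbf E[e(u,\pi_f)]$, and likewise for $v$. For $\pi\in\{\pi_v,\pi_f\}$, calibration gives
$$\mathbf E[\mu e(u,\pi)]=\Delta+\mathbf E[\mu e(v,\pi)],\qquad \Delta:=\mathbf E[\mu(u-\tau)_+]-\mathbf E[\mu(v-\tau)_+].$$
Here $\Delta\ge0$, because $\mathbf E[\mu(v-\tau)_+]=\mathbf E[\mu(u-\tau)1[v>\tau]]$. Also $\mathbf E[e(v,\pi_v)]\le\mathbf E[e(v,\pi_f)]$, since $\pi_v$ treats the largest values of $v$. Hence
$$R_\beta(v)\le\Delta+\mathbf E[\mu e(v,\pi_v)]\le\Delta+\kappa\mathbf E[e(v,\pi_f)]\le\kappa\mathbf E[\mu e(u,\pi_f)]\le\kappa^2R_\beta(f).\qquad\square$$

### C. Proof of Theorem 1

**Reduction to two-point pieces.** On a level set $S$ of $(v,f)$, let $P=\mathbf E[(u-v)_+1_S]$ and $N=\mathbf E[(v-u)_+1_S]$. Calibration implies
$$P\le\kappa N,\qquad N\le\kappa P,\tag{5}$$
and we use nothing else about $\mu$.

We may assume that $u$ is finitely valued and never equals $v$. To see this, replace $u$ by its conditional mean given $(v,f)$, the sign of $u-v$, and the interval of a fine grid containing $u$. This preserves $P$ and $N$. Then split any mass at $u=v$ equally between $v\pm\delta$. This adds the same amount to $P$ and $N$, so (5) persists. By stability, the regrets converge to their original values as the mesh and $\delta$ tend to zero.

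For $\ell<v<h$, put $a=1/(h-v)$ and $b=1/(v-\ell)$. Define two measures, called *pieces*:
$$\text{high: }\ \kappa a\,\delta_h+b\,\delta_\ell,\qquad\qquad\text{low: }\ a\,\delta_h+\kappa b\,\delta_\ell.$$
The integral of $s-v$ is $\kappa-1$ under a high piece and $-(\kappa-1)$ under a low piece.

Let $\rho(\cdot)=\Pr[u\in\cdot\,,\,S]$, where $S$ has positive probability, so that $P,N>0$. By (5), we can write $(P,N)=\alpha_1(\kappa,1)+\alpha_2(1,\kappa)$ with $\alpha_1,\alpha_2\ge0$. For each pair of atoms $\ell<v<h$ of $\rho$, give the high and low pieces weights $\alpha_1$ and $\alpha_2$ times
$$\frac{(h-v)\rho(\{h\})}{P}\cdot\frac{(v-\ell)\rho(\{\ell\})}{N}.$$
These weighted pieces sum to $\rho$.

Do this on every level set. List all the pieces $\rho_i$, with weights $m_i\ge0$ and parameters $\ell_i,v_i,h_i,a_i,b_i$, so that $v_1\le v_2\le\cdots$. Let
$$D_{ij}=\iint(r-s)_+\,\mathrm d\rho_i(r)\,\mathrm d\rho_j(s).$$
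By (3), $R(v)$ is the average of $\frac12\sum_im_i^2D_{ii}+\sum_{i<j}m_im_jD_{ij}$ over all such listings. Also, $R(f)$ is at least this expression with $D_{ij}$ replaced by $\min(D_{ij},D_{ji})$. It therefore suffices to prove, for each listing, that
$$\tfrac12\sum_im_i^2\Gamma_{ii}+\sum_{i<j}m_im_j\Gamma_{ij}\ge0,\qquad
\Gamma_{ij}:=\min\Big\{\frac{D_{ij}}\kappa,\ \frac{\kappa D_{ji}-D_{ij}}{\kappa(\kappa-1)}\Big\}.\tag{6}$$

**Bounds for pairs of pieces.** Let $\Lambda_i$ be the tent function that vanishes outside $[\ell_i,h_i]$, equals $1$ at $v_i$, and is linear on either side of $v_i$. Its nonzero slopes are $b_i$ and $-a_i$. In the rest of this appendix section, primes denote derivatives, and norms and inner products are those of $L^2(\mathbb R)$. We have
$$\Gamma_{ii}=a_ib_i(h_i-\ell_i)=a_i+b_i=\|\Lambda_i'\|^2.$$
For $i<j$, put
$$B_{ij}=a_ib_j(h_i-\ell_j)_+,\qquad K_{ij}=(a_j+b_j)\Lambda_i(v_j)-a_j\Lambda_i(h_j)-b_j\Lambda_i(\ell_j).$$

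**Lemma 3.** *For $i<j$,*
$$\Gamma_{ij}\ge\begin{cases}\min(B_{ij},\,a_i+b_i)&\text{if both pieces are high},\\ \min(B_{ij},\,a_j+b_j)&\text{if both are low},\\ -K_{ij}&\text{if $i$ is high and $j$ is low},\\ 0&\text{if $i$ is low and $j$ is high}.\end{cases}$$

*Proof.* Consider the first entry of the minimum in (6), which is always nonnegative. In the first three cases, the atoms $h_i$ and $\ell_j$ alone give $D_{ij}/\kappa\ge B_{ij}$. Since $\Lambda_i(h_j)\le\Lambda_i(v_j)$ and $\Lambda_i(s)\le a_i(h_i-s)_+$, we also have $-K_{ij}\le b_j\Lambda_i(\ell_j)\le B_{ij}$. Thus the first entry satisfies all four bounds.

For the second entry, let $\chi(s)=\max(s,\kappa s)$, so that
$$I:=\kappa D_{ji}-D_{ij}=\iint\chi(s-r)\,\mathrm d\rho_i(r)\,\mathrm d\rho_j(s).$$

*Both high.* For a high piece $i$,
$$\Theta(s):=\int\chi(s-r)\,\mathrm d\rho_i(r)=\kappa a_i\chi(s-h_i)+b_i\chi(s-\ell_i)\ge\kappa(a_i+b_i)(s-v_i).$$
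Since $v_i\le v_j$, integrating against a high $\rho_j$ gives $I\ge\kappa(\kappa-1)(a_i+b_i)$.

*Both low.* Similarly,
$$\int\chi(s-r)\,\mathrm d\rho_j(s)=a_j\chi(h_j-r)+\kappa b_j\chi(\ell_j-r)\ge\kappa(a_j+b_j)(v_j-r).$$
Integrating against $\rho_i$ gives $I\ge\kappa(\kappa-1)(a_j+b_j)$.

*High, then low.* Define
$$\Omega(s)=(\kappa a_i+b_i)(s-v_i)+(\kappa-1)(\Lambda_i(s)-1).$$
This function is increasing and vanishes at $v_i$. Moreover $\Theta=\chi\circ\Omega$. Indeed, both sides vanish at $v_i$ and have slopes $\kappa a_i+b_i$, $\kappa(a_i+b_i)$ and $\kappa(\kappa a_i+b_i)$ on the three intervals cut out by $\ell_i$ and $h_i$. Therefore
$$
\begin{aligned}
I&=a_j\Theta(h_j)+\kappa b_j\Theta(\ell_j)\ge\kappa\big[a_j\Omega(h_j)+b_j\Omega(\ell_j)\big]\\
&=\kappa\big[(a_j+b_j)\Omega(v_j)-(\kappa-1)K_{ij}\big]\ge-\kappa(\kappa-1)K_{ij}.
\end{aligned}
$$
The second equality holds because $a_j\phi(h_j)+b_j\phi(\ell_j)=(a_j+b_j)\phi(v_j)$ for every affine $\phi$.

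*Low, then high.* The normalized mean of $\rho_i$ is below $v_i$, and that of $\rho_j$ is above $v_j$. Since $\chi(s)\ge s$, we get $I\ge0$. $\square$

**Adding the pieces in order.** Let $S_j$ be the sum in (6) restricted to the first $j$ pieces. Let $H_j$ and $L_j$ be the sums of $m_i\Lambda_i$ over the high and the low pieces with $i\le j$, respectively. Call a compactly supported step function $\xi$ *admissible for* $(H,L,\sigma)$ if

- (a) $\xi\le H'-L'$ almost everywhere on $(\sigma,\infty)$, and
- (b) $\int_r^s\xi\ge H(s)-H(r)-L(s)$ whenever $r\le s$ and $s\ge\sigma$.

Admissibility persists when $\sigma$ increases. The next lemma implies (6), and hence Theorem 1.

**Lemma 4.** *For each $j$, some $\xi_j$ admissible for $(H_j,L_j,v_j)$ satisfies $S_j\ge\frac12\|\xi_j\|^2$.*

*Proof.* We use induction, starting from $S_0=0$ and $\xi_0=0$, which is admissible for $(0,0,\sigma)$ for every $\sigma$. Write $\sigma=v_j$, $H=H_{j-1}$, $L=L_{j-1}$ and $\xi=\xi_{j-1}$. Then $\xi$ is admissible for $(H,L,\sigma)$, and both $H$ and $L$ are nonincreasing on $[\sigma,\infty)$. We have
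$$S_j-S_{j-1}=m_j\sum_{i<j}m_i\Gamma_{ij}+\tfrac12m_j^2\|\Lambda_j'\|^2,\qquad
\langle\xi,\Lambda_j'\rangle=b_j\int_{\ell_j}^\sigma\xi-a_j\int_\sigma^{h_j}\xi.\tag{7}$$
For $i<j$, put $c_i=a_j(\Lambda_i(\sigma)-\Lambda_i(h_j))$. Then
$$c_i\le\min(a_i,a_j),\qquad b_j\Lambda_i(\sigma)+c_i\le B_{ij}.\tag{8}$$
The first inequality follows from $\Lambda_i'\ge-a_i$ and $0\le\Lambda_i\le1$. In the second, the left side vanishes if $h_i\le\sigma$. Otherwise it is at most $b_ja_i(h_i-\sigma)+a_i=B_{ij}$.

*Case 1: piece $j$ is low.* Take $\xi_j=\xi-m_j\Lambda_j'$. It is admissible for $(H,L+m_j\Lambda_j,\sigma)$, where (b) uses $\Lambda_j(r)\ge0$. By (a) and (b),
$$-\langle\xi,\Lambda_j'\rangle\le-\sum_{i<j\text{ high}}m_iK_{ij}+\sum_{i<j\text{ low}}m_i\big(b_j\Lambda_i(\sigma)+c_i\big).$$
By (8), each bracket is at most $\min(B_{ij},a_j+b_j)$. Lemma 3 then bounds the right side by $\sum_{i<j}m_i\Gamma_{ij}$. Expanding $\frac12\|\xi_j\|^2$ and using (7) completes this case.

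*Case 2: piece $j$ is high.* We first replace $\xi$ by an admissible $\tilde\xi$ of no larger norm.

On $(\sigma,\infty)$, let $\tilde\xi=\max(\xi,H')$. Since $H'\le0$ there, $|\tilde\xi|\le|\xi|$. Since $L'\le0$ there, (a) still holds.

To define $\tilde\xi$ on $(-\infty,\sigma)$, let $\xi^*$ be the nonincreasing rearrangement of $d\mapsto|\xi(\sigma-d)|$ on $(0,\infty)$. Put
$$A(d)=\int_0^d\xi^*,\qquad Z(d)=\sum_{i<j\text{ high}}m_i\min\big(\Lambda_i(\sigma),\,b_id\big),\qquad T=\min(A,Z).$$
These functions are concave, nondecreasing, piecewise linear, eventually constant, and zero at the origin. They satisfy
$$A(d)\ge\int_{\sigma-d}^\sigma\xi,\qquad Z(d)\ge H(\sigma)-H(\sigma-d).$$
Set $\tilde\xi(\sigma-d)=T'(d)$. The function $T'$ is a nonnegative combination of indicators of intervals $(0,d)$, so $T\le A$ gives $\int(T')^2\le\int T'\xi^*$. By the Cauchy–Schwarz inequality, $\int(T')^2\le\int(\xi^*)^2$. Thus $\|\tilde\xi\|\le\|\xi\|$.

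We now check (b). If $r\ge\sigma$, or if $r=\sigma-d$ with $T(d)=A(d)$, then $\int_r^s\tilde\xi\ge\int_r^s\xi$. Otherwise $T(d)=Z(d)$, and
$$\int_r^s\tilde\xi\ge\big(H(\sigma)-H(r)\big)+\big(H(s)-H(\sigma)\big)\ge H(s)-H(r)-L(s).$$
So $\tilde\xi$ is admissible for $(H,L,\sigma)$.

Finally, take $\xi_j=\tilde\xi+m_j\Lambda_j'$, which is admissible for $(H+m_j\Lambda_j,L,\sigma)$. By the construction of $\tilde\xi$,
$$\langle\tilde\xi,\Lambda_j'\rangle\le b_jZ(1/b_j)+a_j\big(H(\sigma)-H(h_j)\big)=\sum_{i<j\text{ high}}m_i\big(\min(b_j\Lambda_i(\sigma),b_i)+c_i\big).$$
By (8), each bracket is at most $\min(B_{ij},a_i+b_i)$. Lemma 3, including its last case, bounds the sum by $\sum_{i<j}m_i\Gamma_{ij}$. Expanding $\frac12\|\xi_j\|^2$ and using (7) completes the induction. $\square$

### D. Proof of Lemma 2

Condition on the cut points. By (2), the conditional mean of $r_i(g)$ given the earlier rounds is
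$$\bar r_i(g)=\mathbf E_x\sum_vq_i(v\mid x)\,\mu(x)(u(x)-v)\,g(x,v).$$
In the first two cases of Step 2, $(u(x)-v)g_i(x,v)\le0$. In the third, $g_i(x,v)$ has mean zero, so $u(x)$ can be replaced by either of the two grid points without changing the sum over $v$. Hence $\bar r_i(g_i)\le4/J$.

The payoffs are linear in $g$ and lie in $[-4,4]$. For such payoffs, the exponential weights bound [15, Theorem 2.2] states that
$$\max_g\sum_ir_i(g)\le\sum_ir_i(g_i)+\frac{\log|\mathcal G|}\eta+8\eta n.$$
Hoeffding's lemma, applied conditionally in each round, gives $\mathbf E\exp(\eta\sum_i(\bar r_i(g)-r_i(g)))\le e^{8\eta^2n}$. Summing over $g$ and applying Jensen's inequality,
$$\mathbf E\max_g\sum_i\big(\bar r_i(g)-r_i(g)\big)\le\frac{\log|\mathcal G|}\eta+8\eta n.$$
Together these yield
$$\mathbf E\max_g\frac1n\sum_i\bar r_i(g)\le\frac4J+4\sqrt{\frac{8\log|\mathcal G|}n}.$$
Now $n^{-1}\sum_i\bar r_i(g)$ is the population mean of $\mu(u-\hat v)g(x,\hat v)$. Its maximum over the sign patterns $e$ is $\operatorname{cal}(\hat v,\bar f)$. The lemma follows from $|\mathcal G|\le M2^{J(J+1)}$. $\square$

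### E. Proof of Theorem 2

Fix $f\in F$. The policies $\pi_{f,\beta}$, with ties broken by the seed, and $\pi_{\bar f,\beta}$ differ only on the bin containing the quantile $1-\beta$. The quantiles of the cut points are i.i.d. uniform, so this bin has expected mass at most $2\int_0^1(1-r)^{J-1}\mathrm dr=2/J$. Since $|u|\le2$,
$$\mathbf E[R_\lambda(\bar f)]\le R_\lambda(f)+4/J.$$
Given the training data, define
$$\tilde u=u-\frac{\mathbf E[\mu(u-\hat v)\mid\hat v,\bar f]}{\mathbf E[\mu\mid\hat v,\bar f]}.$$
The pair $(\hat v,\bar f)$ is exactly calibrated for $\tilde u$, and $\mathbf E|u-\tilde u|\le\kappa\operatorname{cal}(\hat v,\bar f)$. Apply Lemma 1 or Theorem 1 to $\tilde u$ and use stability. This gives
$$R_\lambda(\hat v)\le C\,R_\lambda(\bar f)+(1+C)\,\kappa\operatorname{cal}(\hat v,\bar f),$$
with $C=\kappa^2$ in general and $C=\kappa$ for uniform $\lambda$. Take expectations, apply Lemma 2, and minimize over $f$. $\square$

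### F. Proof of Theorem 3

**The instances.** Given functions $\mu$ and $u$, let $p_1(t=1\mid x)=(1+\mu)/2$ and $p_2(t=1\mid x)=(1-\mu)/2$. Let $y\in\{-1,1\}$ have mean $tu/2$ given $(x,t)$. The four kinds of labels are then binary, with conditional means $\pm\mu$ and $\pm\mu u/2$.

Divide $[0,1]$ into a top group of mass $\beta_0$, a group $A$ of mass $a$, a group $B$ of mass $b$, and a bottom group. Set $(\mu,u)=(1,2)$ on the top group and $(1,-1)$ on the bottom group. Candidate $f_0$ ranks the groups in the order listed, and $f_1$ exchanges $A$ and $B$. Fix $\theta\in(1,\kappa^2)$ and a small $\epsilon>0$.

In a random *rough* instance, $A$ and $B$ are each cut into $S$ equal cells, with independent values as follows.

- A cell of $A$ has $(\mu,u)=(1,1)$ with probability $\epsilon$, and $(W,0)$ otherwise.
- A cell of $B$ has $(\mu,u)=(W,1)$ with probability $\theta\epsilon$, and $(1,0)$ otherwise.

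In the *flat* instance, $\mu$ and $\mu u$ are constant on each group and equal their rough means. Its uplifts on $A$ and $B$ are
$$u_A=\frac{\epsilon}{\epsilon+W(1-\epsilon)},\qquad u_B=\frac{W\theta\epsilon}{W\theta\epsilon+1-\theta\epsilon}.$$
All these instances satisfy (1). Since $u_A/u_B\to\kappa^2/\theta>1$ as $\epsilon\to0$, we have $\Delta:=u_A-u_B>0$ for small $\epsilon$. Then $f_0$ has zero regret in the flat instance.

**Regrets of the candidates.** Let $R^*_\beta$ and $R^*_\lambda$ denote limits of expected regrets in the rough instance as $S\to\infty$. Both candidates have zero regret for budgets outside $(\beta_0,\beta_0+a+b)$. For $\beta=\beta_0+r$ in this interval, the law of large numbers gives $U_u(\beta)\to2\beta_0+\min(r,\epsilon(a+\theta b))$. Both limiting regrets are therefore at most $\epsilon(a+\theta b)$. For $r\ge\epsilon(a+\theta b)$, they equal
$$R_\beta^*(f_0)=\epsilon\big[\theta(a+b-r)-(\theta-1)(a-r)_+\big],$$
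$$R_\beta^*(f_1)=\epsilon\big[(a+b-r)+(\theta-1)(b-r)_+\big].$$
By dominated convergence, as $\epsilon\to0$,
$$\frac{R^*_\lambda(f_0)}\epsilon\to\theta\,\Xi(a+b)-(\theta-1)\Xi(a),\qquad \frac{R^*_\lambda(f_1)}\epsilon\to\Xi(a+b)+(\theta-1)\Xi(b).$$
By (4), we can fix $\theta$ near $\kappa^2$ and then $\epsilon$ small so that $\Delta>0$ and
$$\gamma:=R^*_\lambda(f_0)-CR^*_\lambda(f_1)>0.$$

**Regret of the learner.** Fix $n$ and a learner. With probability tending to one as $S\to\infty$, no cell contains two of the $4n+1$ points consisting of the training features and an independent test point. Given such features, the labels have exactly their flat law and are independent of the test point's uplift. So in the limit, the learner's expected uplift curve is obtained by training on flat data and evaluating with the group means $(2,\epsilon,\theta\epsilon,-1)$.

Fix $\beta$. For $j=1,2,3$, let $d_j$ be the mass that $f_0$ treats in its first $j$ groups, minus the expected mass that the learner treats there when trained on flat data. We have $d_j\ge0$, because $f_0$ fills these groups first. If the group values are $c_1,\dots,c_4$, summation by parts shows that the learner's expected gain falls short of that of $f_0$ by $\sum_j(c_j-c_{j+1})d_j$.

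With the flat values, this shortfall is at least $\Delta d_2$. With the rough means, it is at least $-d_2$. Let $e_0$ be the learner's expected $R_\lambda$ in the flat instance. Integrating over $\beta$ gives
$$R^*_\lambda(\hat f)\ge R^*_\lambda(f_0)-e_0/\Delta.$$
Consequently,
$$\max\big\{e_0,\ R^*_\lambda(\hat f)-CR^*_\lambda(f_1)\big\}\ge\frac{\gamma\Delta}{1+\Delta}.$$
Take $c_0$ to be half of the right side. Then the flat instance, or some realization of a rough instance with large $S$, has the required property. $\square$

**Unknown sign.** Suppose that only $|\mu|\ge W$ is assumed. Let $A$ and $B$ be the two halves of $[0,1]$, and give the cells independent values $\mu=\pm W$ with fair signs. Let $u$ be either $1_A$ or $1_B$, and use these two functions as candidates, so that one of them has zero regret. As $S\to\infty$, the labels become fair coins in both cases. The learner's two regrets at budget $\beta$ then sum to $\min(\beta,1-\beta)>0$, so no finite factor is attainable.

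### G. Proof of Theorem 4

Theorem 2 gives $C_\lambda\le\kappa^2$. Negating the outcomes and all scores exchanges $R_\beta$ with $R_{1-\beta}$. Hence reflecting $\lambda$ about $1/2$ leaves $C_\lambda$ unchanged.

*Part 1.* By Corollary 1, it suffices to show that $C_\lambda\le\kappa$ forces $\lambda$ to be uniform. If $C_\lambda\le\kappa$, then Theorem 3 shows that (4) fails for all $C>\kappa$, and so also for $C=\kappa$. Setting $a=\kappa b$ and dividing by $\kappa-1$, we obtain
$$(\kappa+1)\big[\kappa\,\Xi(b)+\Xi(\kappa b)\big]-\kappa\,\Xi\big((\kappa+1)b\big)\ge0\tag{9}$$
whenever $\beta_0\ge0$ and $\beta_0+(\kappa+1)b\le1$.

Let $\varphi$ be the convolution of $\lambda$ with a smooth symmetric probability density supported in $(-\delta,\delta)$. Inequality (9) is linear in $\lambda$. Averaging it over translations shows that it also holds for the density $\varphi$, for $\beta_0\in(\delta,1-\delta)$ and small $b$. For this density,
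$$\Xi(r)=\varphi(\beta_0)\,r^2/2+\varphi'(\beta_0)\,r^3/6+O(r^4).$$
The quadratic terms in (9) cancel, leaving
$$-\tfrac13\kappa^2(\kappa+1)\,\varphi'(\beta_0)\,b^3+O(b^4)\ge0.$$
Thus $\varphi'\le0$ on $(\delta,1-\delta)$. Reflection gives $\varphi'\ge0$ there, so $\varphi$ is constant on this interval. Letting $\delta\to0$ shows that $\lambda$ is uniform.

*Part 2.* Suppose that $\lambda$ has an atom at $\beta$. Take $a=b$ and $\beta_0=\beta-b$. As $b\to0$,
$$\Xi(b)\le b\,\lambda\big((\beta-b,\beta)\big)=o(b),\qquad \Xi(2b)\ge b\,\lambda(\{\beta\}).$$
Every $C<\kappa^2$ therefore satisfies (4) for small $b$.

Suppose instead that $\lambda$ vanishes on an open interval, and take a maximal such interval. At least one endpoint lies in $(0,1)$, and by reflection we may assume that it is the right endpoint $\beta$. With the same choice of $a$ and $\beta_0$, maximality gives $\Xi(b)=0<\Xi(2b)$ for small $b$. Again every $C<\kappa^2$ satisfies (4), and Theorem 3 yields $C_\lambda=\kappa^2$. $\square$
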